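# METRIC ENTROPY OF ITERATED CONVEX HULLS AND DEEP NETWORKS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr N_L$ be the class of ReLU networks on $[0,1]^d$ with $L$ hidden layers of arbitrary widths, where the weights entering each unit have $\ell^1$ norm at most 1. For $d\ge3$, the metric entropy of $\mathscr N_L$, in the supremum norm or in $L^2$ of Lebesgue measure, is shown to be $\varepsilon^{-d/s_L+o(1)}$, where $s_1=(d+3)/2$ and $s_{L+1}=2+d/2-d/s_L$. A Hölder ball of order $s$ lies in a multiple of the closure of $\mathscr N_L$ if $s>s_L$, but not if $s<s_L$. Thus each added layer raises the entropy exponent, which remains below 2. The upper bound comes from a theorem on convex hulls of classes which satisfy a dual density condition but need not have polynomial covering numbers. The theorem also applies when convex hulls alternate with Lipschitz maps, starting from any Vapnik–Červonenkis (VC) class. If the maps are $C^\infty$, the bound does not grow with the number of steps: such maps preserve the VC hull property, and no other continuous function on the line does.

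**0. Introduction.** Dudley (1987), Theorem 5.1, proved that if a bounded set in Hilbert space has packing numbers $O(\varepsilon^{-\lambda})$, then its convex hull has metric entropy $O(\varepsilon^{-t})$ for every $t>2\lambda/(2+\lambda)$. Since $t$ can be less than 2, convex hulls of VC classes satisfy Pollard's entropy condition. Section 4 of the same paper considers operations on such hulls, and shows that products are allowed.

Suppose one applies a nonlinear function to the members of a hull and then takes a convex hull again. The theorem cannot be used a second time, because the packing numbers are no longer polynomial. For general sets its conclusion then fails. If $e_j$ are orthonormal and $a>0$, the set $\{(\log j)^{-1/a}e_j\}_{j\ge2}$ has entropy of order $\varepsilon^{-a}$, while that of its convex hull is not $O(\varepsilon^{-t})$ for any $t<2$ [see Carl, Kyrezi and Pajor (1999)].

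Classes formed by alternating the two operations are neural networks with bounded weights and unrestricted widths [Bartlett (1998) and E and Wojtowytsch (2020)]. For one hidden layer in $\mathbb R^d$ the entropy exponent is known. It is $2d/(d+1)$ for threshold units and $2d/(d+3)$ for the ReLU function $t^+:=\max(t,0)$ [Makovoz (1996), Matoušek (1996), Bach (2017) and Siegel and Xu (2024)].

For two or more ReLU layers, the exponent is at most 2 [Neyshabur, Tomioka and Srebro (2015) and Barron and Klusowski (2019)]. It is also at most $d/2$, since the functions are differences of convex functions [Bronshtein (1976)]. I know of no better upper bound, and of no lower bound beyond that for one layer. Some functions are known to have finite norm with two layers and infinite norm with one [Ongie, Willett, Soudry and Srebro (2020)]. Results such as that of Telgarsky (2016) separate greater depths in terms of numbers of units, which are not restricted here.

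The present paper finds the exponent at every depth, for ReLU networks with $d\ge3$. The main tool for the upper bound is a form of dual density, a notion due to Assouad (1983). Dudley (1987), Section 3, used it to show that certain classes are not VC hull classes. Here it takes the place of polynomial packing numbers, and unlike them it survives both operations.

Some terminology will be needed. Let $\mathscr F$ be a uniformly bounded class of real functions on a set $X$. Sets are identified with their indicators. For a law $Q$, let $D^{(2)}(\varepsilon,\mathscr F,Q)$ be the largest number of members of $\mathscr F$ at mutual distances more than $\varepsilon$ in $L^2(Q)$. Let $D^{(2)}(\varepsilon,\mathscr F)$ be its supremum over laws $Q$ with finite support. By the law of large numbers this bounds $D^{(2)}(\varepsilon,\mathscr F,Q)$ for any law $Q$ for which the functions are measurable. For the supremum norm write $D^{(\infty)}(\varepsilon,\mathscr F)$. The *entropy exponent* of $\mathscr F$ is

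$$\alpha(\mathscr F):=\inf\{a>0:\ \log D^{(2)}(\varepsilon,\mathscr F)=O(\varepsilon^{-a})\text{ as }\varepsilon\downarrow0\}.$$

If $\alpha(\mathscr F)<2$, then Pollard's entropy condition $\int_0^1(\log D^{(2)}(\varepsilon,\mathscr F))^{1/2}d\varepsilon<\infty$ holds. A VC class has exponent 0 [Dudley (1978)].

Let $H(\mathscr F,M)$ be the set of finite sums $\sum t_jf_j$ with $f_j\in\mathscr F$ and $\sum|t_j|\le M$. Let $\overline H_s(\mathscr F,M)$ be the smallest class including it and closed under pointwise limits of sequences. Such limits do not change $D^{(2)}(\varepsilon,\cdot)$ or $D^{(\infty)}(\varepsilon,\cdot)$. A *VC hull class* is a subset of $\overline H_s(\mathscr C,M)$ for some VC class $\mathscr C$ and $M<\infty$. For $\Phi\colon\mathbb R^q\to\mathbb R$ let $\Phi(\mathscr F):=\{\Phi(f_1,\dots,f_q):f_i\in\mathscr F\}$. Let $\mathscr F^+:=\{f^+:f\in\mathscr F\}$.

The sections to follow are: 1. Statements of results. 2. Convex hulls of large classes. 3. Dual density and the upper bounds. 4. Sharpness of the exponents. 5. Stability of VC hull classes. 6. Notes.

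**1. Statements of results.** Let $X=[0,1]^d$. Two kinds of first layer will be treated together, indexed by $p=1,2$. For $p=2$ (*ReLU networks*) let

$$\mathscr N_0:=H(\{1,x_1,\dots,x_d\},1),\qquad \mathscr N_1:=H(\{1\}\cup\mathscr N_0^+,1).$$

For $p=1$ (*a first layer of threshold units*) let $\mathscr N_1:=H(\mathscr C,1)$, where $\mathscr C$ is the class of closed half-spaces. In both cases set

$$\mathscr N_{L+1}:=H(\{1\}\cup\mathscr N_L^+,1),\qquad L\ge1.\tag{1.1}$$

Another bound in place of 1 on the weights would give a class between two constant multiples of $\mathscr N_L$. Let $\overline{\mathscr N}_L$ be the uniform closure of $\mathscr N_L$, and $\|f\|_L:=\inf\{t>0:f\in t\overline{\mathscr N}_L\}$. Let $C^s$ denote the Hölder space of order $s>0$ on $X$. Define

$$s_1:=p+\frac{d-1}2,\qquad s_{L+1}:=p+\frac d2-\frac{pd}{2s_L}.\tag{1.2}$$

Then

$$s_{L+1}-p=\frac{d(s_L-p)}{2s_L},\quad s_{L+1}-\frac d2=\frac{p(s_L-d/2)}{s_L},\quad s_L-s_{L+1}=\frac{(s_L-p)(s_L-d/2)}{s_L}.$$

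So $s_L\ge p$ and $s_L>d/2$ for all $L$. If $d>1$, then $s_L$ decreases strictly to $\max(p,d/2)$. If $d=1$, then $s_L\equiv p$.

(1.3) THEOREM. *Let $p=2$ and $d\ge3$, or $p=1$ and $d\ge1$. Fix $L\ge1$.*

a) *As $\varepsilon\downarrow0$,*

$$\log D^{(2)}(\varepsilon,\mathscr N_L)=\varepsilon^{-d/s_L+o(1)}.$$

*The same holds for $\log D^{(2)}(\varepsilon,\mathscr N_L,P)$, where $P$ is Lebesgue measure, and, if $p=2$, for $\log D^{(\infty)}(\varepsilon,\mathscr N_L)$.*

b) *If $s>s_L$, there is a $C<\infty$ with $\|g\|_L\le C\|g\|_{C^s}$ for all $g\in C^s$. If $0<s<s_L$, then $\|g\|_L=\infty$ for some $g\in C^s$.*

For ReLU networks with two hidden layers the exponent is thus $2d(d+3)/(d^2+3d+12)$. For $d=3$ the successive exponents are $1,\ 6/5,\ 30/23,\dots$, tending to $3/2$. For $d=4$ they are $2-6/(3L+4)$. For $d\ge5$ they approach 2 geometrically.

(1.4) COROLLARY. *Let $p=2$, $d\ge3$ and $L\ge1$.*

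a) *There is a function $g$ with $\|g\|_{L+1}<\infty=\|g\|_L$.*

b) *For $0<s<s_L$, as $K\to\infty$,*

$$\sup_{\|g\|_{C^s}\le1}\ \inf_{\|f\|_L\le K}\ \sup_X|g-f|=K^{-s/(s_L-s)+o(1)}.$$

c) *Let $f\in\overline{\mathscr N}_L$ be observed at $n$ independent uniform points, with independent standard normal errors. Then the minimax risk for squared $L^2(P)$ loss is $n^{-2s_L/(2s_L+d)+o(1)}$.*

For comparison with b), Jiao, Wang and Yang (2023) have an upper bound of order $K^{-s/(d+1)}$ for large enough depth, and a lower bound of order $K^{-2s/(d-2s)}$ when $d>2s$.

Now let $X$ be any set. For a signed measure $w$ with finite support, write $w(f):=\int f\,dw$, and let $\|w\|$ be its total variation. In statements involving an integer $n$, $A\lesssim B$ will mean that for each $\eta>0$ we have $A\le C_\eta n^\eta B$. The constant may depend on $\eta$ and the class considered, but not on $n$ or on the points, laws and scales involved.

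DEFINITION. Let $0\le\beta\le\gamma$. Say $\mathscr F$ has *dual orders* $(\gamma,\beta)$ iff there is an integer $r$ with the following property. For all large $n$, every set $S\subset X$ with $n$ elements and every finitely supported law $\mu$ on $\mathscr F$, there is a signed measure $w$, carried by at most $r$ points of $S$, with $\|w\|=1$ and

$$\int|w(f)|\,d\mu(f)\lesssim n^{-\gamma},\qquad\sup_{f\in\mathscr F}|w(f)|\lesssim n^{-\beta}.\tag{1.5}$$

For a class of sets one may think of $w=(\delta_x-\delta_y)/2$, where $x$ and $y$ are seldom separated by a set drawn from $\mu$.

(1.6) THEOREM. *Let $\mathscr F$ be uniformly bounded, with $\alpha(\mathscr F)\le a$ for some $0\le a<2$. Suppose $\mathscr F$ has dual orders $(\gamma,\beta)$, where $0<\gamma\le1$ and $a\gamma\le1$. Then*

$$\alpha(H(\mathscr F,1))\le\frac1{\frac12+\theta}<2,\qquad\text{where}\quad\theta:=\begin{cases}\gamma(1-a/2),&a\ge1,\\ (\gamma+\beta(1-a))/2,&a\le1.\end{cases}$$

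For any VC class $\mathscr C$ there are $K<\infty$ and a real $d\ge1$ such that any $k\ge1$ sets in $\mathscr C$ generate an algebra with at most $Kk^d$ atoms [Assouad (1983)]. Call such a $d$ a *dual exponent* of $\mathscr C$. Half-spaces in $\mathbb R^d$ have dual exponent $d$.

(1.7) THEOREM. *Let $\mathscr C$ be a VC class with dual exponent $d$. For constants $M_L<\infty$ and functions $\Phi_L\colon\mathbb R^{q(L)}\to\mathbb R$, let*

$$\mathscr F_1:=H(\{1\}\cup\mathscr C,M_1),\qquad\mathscr F_{L+1}:=H(\{1\}\cup\Phi_L(\mathscr F_L),M_{L+1}).$$

a) *If the $\Phi_L$ are Lipschitz, then $\alpha(\mathscr F_L)\le d/s_L<2$ for all $L$, where $s_L$ is given by* (1.2) *with $p=1$.*

b) *If the $\Phi_L$ are $C^\infty$, then each $\mathscr F_L$ is a VC hull class and $\alpha(\mathscr F_L)\le2d/(d+1)$.*

In both cases Pollard's entropy condition holds at every depth. By Theorem 1.3, the bound in a) is attained for every integer $d$ and every $L$. Part b) rests on the first half of the next theorem.

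(1.8) THEOREM. a) *For each VC class $\mathscr C$ there is a VC class $\mathscr D\supset\mathscr C$, consisting of Boolean combinations of boundedly many sets in $\mathscr C$, with the following property. For every $C^\infty$ function $\Phi\colon\mathbb R^q\to\mathbb R$ and $M<\infty$ there is an $M'<\infty$ with*

$$\Phi(\overline H_s(\mathscr D,M))\subset\overline H_s(\mathscr D,M').$$

b) *Conversely, let $\varphi\colon\mathbb R\to\mathbb R$ be continuous. Suppose that for each VC hull class $\mathscr F$ we have $\varphi(\mathscr F)\subset\overline H_s(\mathscr G,M)$ for some $M<\infty$ and some uniformly bounded $\mathscr G$ with $D^{(2)}(\varepsilon,\mathscr G)=O(\varepsilon^{-\lambda})$, $\lambda<\infty$. Then $\varphi$ is $C^\infty$.*

**2. Convex hulls of large classes.** Say $\mathscr F$ *$\varepsilon$-shatters* a finite set $S$ iff there is a function $t$ on $S$ such that, for each $\sigma\in\{-1,1\}^S$, some $f\in\mathscr F$ satisfies $\sigma(x)(f(x)-t(x))\ge\varepsilon$ for all $x\in S$. Let $v(\varepsilon,\mathscr F)$ be the supremum of the cardinalities of such sets.

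Suppose $|f|\le1$ for all $f\in\mathscr F$, and $0<\varepsilon\le1$. There are absolute constants $c,C>0$ such that

$$v(\varepsilon,\mathscr F)/8\le\log D^{(2)}(\varepsilon,\mathscr F)\le Cv(c\varepsilon,\mathscr F)\log(2/\varepsilon).\tag{2.1}$$

The second inequality is Theorem 1 of Mendelson and Vershynin (2003). The first holds because $\{-1,1\}^n$ contains at least $e^{n/8}$ vectors, any two of which differ in more than $n/4$ places. So $\alpha(\mathscr F)$ is also the infimum of those $a>0$ for which $v(\varepsilon,\mathscr F)=O(\varepsilon^{-a})$.

By Alon, Ben-David, Cesa-Bianchi and Haussler (1997), for any set $S$ of $n$ points there is an $\varepsilon$-net $\mathscr F'\subset\mathscr F$ for the supremum norm on $S$ with

$$\log\operatorname{card}(\mathscr F')\le C(1+v(c\varepsilon,\mathscr F))\log^2(Cn/\varepsilon).\tag{2.2}$$

The next lemma uses the reweighting method of Chazelle and Welzl (1989), followed by random signs as in Matoušek, Welzl and Wernisch (1993). Here the reweighting is done at all scales at once and is combined with chaining.

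(2.3) LEMMA. *Under the hypotheses of Theorem* 1.6, *for large $n$, each set $S$ of $n$ points carries a signed measure $w$ with*

$$\|w\|\ge n/(4r)\qquad\text{and}\qquad\sup_{f\in\mathscr F}|w(f)|\lesssim n^{1/2-\theta}.$$

PROOF. We may assume $|f|\le1$ for all $f\in\mathscr F$. Let $b:=n^{-\gamma}$, $J:=\lceil2\log_2n\rceil$ and $\varepsilon_j:=2^{-j}$ for $j=0,\dots,J$. By (2.1) and (2.2), there are $\varepsilon_j$-nets $\mathscr E_j\subset\mathscr F$ for the supremum norm on $S$ with

$$\log\operatorname{card}(\mathscr E_j)\lesssim\varepsilon_j^{-a}.$$

Let $k:=\lfloor n/(2r)\rfloor$. Measures $w_1,\dots,w_k$ with disjoint supports in $S$ will be chosen recursively. Given $w_1,\dots,w_{i-1}$, assign to each $f\in\mathscr E_j$ the weight $2^N$, where $N$ is the number of $l<i$ with $|w_l(f)|>\varepsilon_j$. Let $\mu_j$ be the law on $\mathscr E_j$ proportional to these weights, and $\mu:=(J+1)^{-1}\sum_j\mu_j$. At least $n/2$ points of $S$ are still unused. Take $w_i$ on these points satisfying (1.5) for $\mu$.

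At this step the total weight of $\mathscr E_j$ is multiplied by

$$1+\mu_j\{f:|w_i(f)|>\varepsilon_j\}\le1+(J+1)\varepsilon_j^{-1}\int|w_i(f)|\,d\mu(f).$$

Initially it was $\operatorname{card}(\mathscr E_j)$. Taking logarithms after $k$ steps gives, for every $j$ and every $f\in\mathscr E_j$,

$$\operatorname{card}\{i\le k:|w_i(f)|>\varepsilon_j\}\lesssim t_j:=\min\bigl(n,\ \varepsilon_j^{-a}+nb/\varepsilon_j\bigr).\tag{2.4}$$

Also, $B:=\max_i\sup_{f\in\mathscr F}|w_i(f)|\lesssim n^{-\beta}$.

For $f\in\mathscr F$ choose $f_j\in\mathscr E_j$ within $\varepsilon_j$ of $f$ on $S$. Define $y_j(f)\in\mathbb R^k$ to have $i$th coordinate $w_i(f_j)$ if $|w_i(f_j)|>\varepsilon_j$, and 0 otherwise. This coordinate is within $2\varepsilon_j$ of $w_i(f)$, and $y_0(f)=0$.

The difference $y_j(f)-y_{j-1}(f)$ has coordinates bounded by $6\varepsilon_j$. By (2.4), the number of nonzero ones is $\lesssim t_j$. The difference vanishes if $\varepsilon_j\ge B$. As $f$ varies, it takes at most $\operatorname{card}(\mathscr E_j)\operatorname{card}(\mathscr E_{j-1})$ values.

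Let $\sigma_1,\dots,\sigma_k$ be independent symmetric signs. The maximal inequality for finitely many subgaussian variables gives

$$E\sup_{f\in\mathscr F}\Bigl|\sum_{i\le k}\sigma_iw_i(f)\Bigr|\lesssim\frac1n+\sum_{1\le j\le J,\ \varepsilon_j<B}\varepsilon_j^{1-a/2}\,t_j^{1/2}.\tag{2.5}$$

Let us bound each term in the sum. If $\varepsilon_j\le b$, then $t_j\le n$ shows that the term is at most $n^{1/2}b^{1-a/2}$. This is at most $n^{1/2-\theta}$, since $\beta\le\gamma$.

If $\varepsilon_j>b$, then $\varepsilon_j^{1-a}\le nb$. For $a\le1$ this follows from $\gamma\le1$. For $a\ge1$ it follows from $\varepsilon_j^{1-a}\le b^{1-a}$ and $a\gamma\le1$. So $t_j\le2nb/\varepsilon_j$, and the term is at most

$$(2nb)^{1/2}\varepsilon_j^{(1-a)/2}.$$

Use $\varepsilon_j>b$ if $a\ge1$, and $\varepsilon_j<B\lesssim n^{-\beta}$ if $a\le1$. In either case the term is $\lesssim n^{1/2-\theta}$.

Since $J\lesssim1$ and $\theta\le1$, the right side of (2.5) is $\lesssim n^{1/2-\theta}$. So for some choice of signs, $w:=\sum\sigma_iw_i$ satisfies the required bound. The supports being disjoint, $\|w\|=k\ge n/(4r)$. □

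PROOF OF THEOREM 1.6. Suppose $H(\mathscr F,1)$ $\varepsilon$-shatters a set $S$ of $n$ points, with $n$ large. Take $w$ from Lemma 2.3. Applying the definition of shattering to the signs of $w$ and to their opposites gives $f,g\in H(\mathscr F,1)$ with $w(f)-w(g)\ge2\varepsilon\|w\|$.

The supremum of $|w(\cdot)|$ over $H(\mathscr F,1)$ equals that over $\mathscr F$. Thus $\varepsilon\lesssim n^{-1/2-\theta}$. So $v(\varepsilon,H(\mathscr F,1))=O(\varepsilon^{-t})$ for every $t>1/(\frac12+\theta)$, and (2.1) finishes the proof. □

**3. Dual density and the upper bounds.** Two sufficient conditions for (1.5) will be given. Each is preserved in passing from one layer to the next.

(3.1) LEMMA. *Let $\mathscr C$ have dual exponent $d$, and let $\mathscr F$ be uniformly bounded. Suppose there is a $K'<\infty$ such that for each $f\in\mathscr F$ there is a finitely supported law $\mu_f$ on $\mathscr C$ with*

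$$|f(x)-f(y)|\le K'\mu_f\{A:1_A(x)\ne1_A(y)\}\quad\text{for all }x,y.\tag{3.2}$$

*Then $\mathscr F$ has dual orders $(1/d,0)$.*

PROOF. Given $S$ and $\mu$, let $\rho:=\int\mu_f\,d\mu(f)$. Let $\delta$ be the minimum, over $x\ne y$ in $S$, of the $\rho$-probability that a set separates $x$ from $y$.

If $\delta>0$, draw $k:=\lceil2\delta^{-1}\log n\rceil$ sets independently from $\rho$. With positive probability they separate all pairs in $S$. Hence $n\le Kk^d$, so $\delta\lesssim n^{-1/d}$. Take $w:=(\delta_x-\delta_y)/2$ for a minimizing pair. □

PROOF OF THEOREM 1.7a). Each set $A\in\mathscr C$ satisfies (3.2) with the point mass at $A$. Property (3.2) passes from a class $\mathscr F$ to $H(\{1\}\cup\mathscr F,M)$, and to $\Phi(\mathscr F)$ for Lipschitz $\Phi$. To see this, take mixtures of the laws $\mu_f$ and enlarge $K'$. So all the classes in the construction have dual orders $(1/d,0)$. Also, $\alpha(\{1\}\cup\Phi(\mathscr F))\le\alpha(\mathscr F)$ for Lipschitz $\Phi$.

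Theorem 1.6 with $a=0$ gives $\alpha(\mathscr F_1)\le2d/(d+1)=d/s_1$. Suppose $\alpha(\mathscr F_L)\le a:=d/s_L$. Since $1\le s_L\le s_1\le d$ and $s_L>d/2$, we have $1\le a<2$ and $a\gamma\le1$ for $\gamma=1/d$. By (1.2),

$$\frac12+\frac pd\Bigl(1-\frac d{2s_L}\Bigr)=\frac{s_{L+1}}d.\tag{3.3}$$

So Theorem 1.6 gives $\alpha(\mathscr F_{L+1})\le d/s_{L+1}$. □

For ReLU networks, second differences take the place of first differences. The idea of the next proof comes from the approximation of convex sets by polytopes in Dudley (1974).

(3.4) LEMMA. *Let $\mathscr F$ be a uniformly bounded class on $[0,1]^d$. Suppose each $f\in\mathscr F$ is the restriction of $g_f-h_f$, where $g_f$ and $h_f$ are convex on $\mathbb R^d$, with Lipschitz constants adding up to at most $K$. Then $\mathscr F$ has dual orders $(2/d,1/d)$.*

PROOF. Choose subgradients $g_f'(x)$ and $h_f'(x)$ at each point, and let $\tau_f:=g_f'+h_f'$. Given $S$ and $\mu$, set

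$$T(x):=x+\int\tau_f(x)\,d\mu(f).$$

Then $|T|\le d^{1/2}+K$ on the cube. For large $n$, the ball of this radius can be covered by at most $n/(d+2)$ sets of diameter $\delta\le Cn^{-1/d}$, with $C$ depending only on $d$ and $K$. So there is a set $G\subset S$ of $d+2$ points whose images under $T$ are within $\delta$ of each other.

Fix $z\in G$. For $x\in G$ let $R_f(x):=(\tau_f(x)-\tau_f(z))\cdot(x-z)$, which is nonnegative by convexity. Then

$$|x-z|^2+\int R_f(x)\,d\mu(f)=(T(x)-T(z))\cdot(x-z)\le\delta|x-z|.$$

Thus $|x-z|\le\delta$ and $\int R_f(x)\,d\mu(f)\le\delta^2$.

Any convex function $g$ satisfies

$$0\le g(x)-g(z)-g'(z)\cdot(x-z)\le(g'(x)-g'(z))\cdot(x-z).$$

Applying this to $g_f$ and $h_f$, we see that on $G$, $f$ differs from an affine function by at most $R_f$. Since $G$ has $d+2$ points, it carries a measure $w$ with $\|w\|=1$ which annihilates all affine functions. Then $\int|w(f)|\,d\mu(f)\le\delta^2$. Also $|w(f)|=|w(f-f(z))|\le K\delta$ for every $f\in\mathscr F$. □

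PROOF OF THE UPPER BOUNDS IN THEOREM 1.3a). For $p=1$ use Theorem 1.7a). Let $p=2$ and $d\ge3$. The identity

$$(g-h)^+=\max(g,h)-h$$

shows by induction that $\mathscr N_L$ satisfies the hypothesis of Lemma 3.4 with $K=2^L$. So does $\{1\}\cup\mathscr N_{L-1}^+$, being a subset. Let $\gamma:=2/d\le1$ and $\beta:=1/d$.

The class $\{1\}\cup\mathscr N_0^+$ has polynomial packing numbers, so exponent 0. Theorem 1.6 with $a=0$ has $\theta=3/(2d)$ and gives $\alpha(\mathscr N_1)\le d/s_1$.

Suppose $\alpha(\mathscr N_L)\le a:=d/s_L$. As $d\ge3$, we have $2\le s_L\le s_1\le d$. So $1\le a<2$ and $a\gamma\le1$. Theorem 1.6, applied to $\{1\}\cup\mathscr N_L^+$, and (3.3) give $\alpha(\mathscr N_{L+1})\le d/s_{L+1}$.

The functions in $\mathscr N_L$ are uniformly Lipschitz. So (2.1) and (2.2), applied on a grid of $O(\varepsilon^{-d})$ points, give the same bound for $D^{(\infty)}$. □

**4. Sharpness of the exponents.** In this section $X=[0,1]^d$, $p=1$ or 2, and $d\ge1$ is arbitrary until the final proofs. Constants $C$ may depend on $d$, $L$ and the orders of smoothness.

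The norm $\|\cdot\|_L$ is lower semicontinuous for uniform convergence. From (1.1) and $f=f^+-(-f)^+$,

$$\|1\|_L\le1,\qquad\|f^+\|_{L+1}\le\|f\|_L,\qquad\|f\|_{L+1}\le2\|f\|_L.\tag{4.1}$$

The first lemma is known; see Bach (2017), Yang and Zhou (2023) and, for the proof by the Radon transform, Mao, Siegel and Xu (2024). A proof is included for completeness.

(4.2) LEMMA. *Let $I:=[-d^{1/2},d^{1/2}]$. If $\omega$ is a unit vector and $u$ has $p$ continuous derivatives, then the function $x\mapsto u(\omega\cdot x)$ has $\|\cdot\|_1$ norm at most $C\max_{k\le p}\|u^{(k)}\|_{L^2(I)}$. If $s>s_1$, then $\|g\|_1\le C\|g\|_{C^s}$ for all $g\in C^s$.*

PROOF. On $I$, Taylor's formula writes $u(y)$ as a polynomial of degree $p-1$, plus the integral of $u^{(p)}(t)$ against $1_{\{y\ge t\}}$ if $p=1$, or against $(y-t)^+$ if $p=2$. The corresponding sums over fine partitions of $I$ converge uniformly. The coefficients of the polynomial, and $\int_I|u^{(p)}|$, are bounded by a constant times the stated maximum. This proves the first claim.

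A function $g\in C^s$ extends to $\mathbb R^d$ with support in a fixed ball, and with norm in the $L^2$ Sobolev space of order $s_1$ at most $C\|g\|_{C^s}$. By mollification we may assume it is $C^\infty$. Fourier inversion in polar coordinates gives

$$g(x)=c_d\int_{|\omega|=1}u_\omega(\omega\cdot x)\,d\omega,\qquad u_\omega(y):=\int_{\mathbb R}|t|^{d-1}\hat g(t\omega)e^{ity}\,dt,$$

where $u_\omega$ is real. By Plancherel's theorem,

$$\int\sum_{k\le p}\|u_\omega^{(k)}\|^2_{L^2(\mathbb R)}\,d\omega\le C\int(1+|\xi|^2)^p|\xi|^{d-1}|\hat g(\xi)|^2\,d\xi.$$

Since $2p+d-1=2s_1$, the right side is at most $C\|g\|_{C^s}^2$. Now apply the first claim to Riemann sums for the integral over $\omega$, and use the Cauchy–Schwarz inequality. □

With one more layer, the norm of a product of bounded functions is controlled by the largest of their norms.

(4.3) LEMMA. *Let $q\ge2$ and $T\ge1$. If $|U_i|\le1$ and $\|U_i\|_L\le T$ for $i=1,\dots,q$, then $\|U_1\cdots U_q\|_{L+1}\le C_qT$.*

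PROOF. By polarization, the product is a fixed linear combination of the powers $V^q$, where $V=\pm U_1\pm\cdots\pm U_q$. Since $|V|\le q$,

$$V^q=(-q)^q+q(-q)^{q-1}(V+q)^++q(q-1)\int_{-q}^qt^{q-2}(V-t)^+\,dt.$$

The Riemann sums converge uniformly. By (4.1), $\|(V-t)^+\|_{L+1}\le qT+q$ for $|t|\le q$. □

Let $\sigma_{ik}$, for $i=1,\dots,d$ and $k\in\mathbb Z$, be independent symmetric signs. For $j\in\mathbb Z^d$ put $\sigma_j:=\sigma_{1j_1}\cdots\sigma_{dj_d}$. These products are orthonormal. For finite sums and $q\ge2$ they satisfy [Bonami (1970)]

$$\Bigl(E\Bigl|\sum_jc_j\sigma_j\Bigr|^q\Bigr)^{1/q}\le q^{d/2}\Bigl(\sum_jc_j^2\Bigr)^{1/2}.\tag{4.4}$$

The next proof writes an arbitrary function oscillating at scale $1/m$ as an average of products. In each product, $d$ factors depend on one coordinate each, and the remaining factor varies on a larger scale $1/M$.

(4.5) LEMMA. *Let $s\ge p$, and suppose $\|g\|_L\le C\|g\|_{C^s}$ for all $g\in C^s$. Then $\|g\|_{L+1}\le C'\|g\|_{C^{s'}}$ for all $g\in C^{s'}$, whenever*

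$$s'>s^*:=p+d/2-pd/(2s).$$

PROOF. Extend $g\in C^{s'}$ to $\mathbb R^d$ with compact support. Expand it in compactly supported tensor product wavelets whose smoothness and number of vanishing moments exceed $s'$ and $p$ [Daubechies (1992)]. The series converges uniformly. On $X$, its part at scale $1/m$, for $m=1,2,4,\dots$, is a sum of at most $2^d$ functions of the form

$$\sum_jc_j\psi_j,\qquad\psi_j(x):=\prod_{i=1}^d\psi^{(i)}(mx_i-j_i),\qquad|c_j|\le Cm^{-s'}\|g\|_{C^{s'}}.$$

Here each $\psi^{(i)}$ is the scaling function or the wavelet, with support in a fixed interval $[-R,R]$, and each $j_i$ ranges over the integers with $|j_i|\le m+R$. So it is enough to prove that for each $\eta>0$,

$$\Bigl\|\sum_jc_j\psi_j\Bigr\|_{L+1}\le C_\eta m^{s^*+\eta}\quad\text{whenever all }|c_j|\le1.\tag{4.6}$$

Let $M:=m^{p/s}$, so that $1\le M\le m$. Fix a $C^\infty$ function $\chi$ with compact support, equal to 1 on $[-R,R]^d$. Let $\chi_j(x):=\chi(M(x-j/m))$. Then $\chi_j=1$ on the support of $\psi_j$. Each point is in the supports of at most $C(m/M)^d$ of the $\chi_j$. Define random functions

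$$U_i(x):=\sum_{|k|\le m+R}\sigma_{ik}\psi^{(i)}(mx_i-k),\qquad A(x):=\sum_jc_j\sigma_j\chi_j(x).$$

Then $U_1\cdots U_d=\sum_j\sigma_j\psi_j$. By orthonormality,

$$E(U_1\cdots U_dA)=\sum_jc_j\psi_j\chi_j=\sum_jc_j\psi_j.\tag{4.7}$$

For every choice of signs, $|U_i|\le C$, and $\|U_i\|_L\le Cm^p$ by Lemma 4.2 and (4.1). Fix an integer $k>s$ and let

$$Z:=\max_{|\kappa|\le k}M^{-|\kappa|}\sup|\partial^\kappa A|.$$

Then $|A|\le Z$, and $\|A\|_{C^s}\le CZM^s=CZm^p$. By hypothesis $\|A\|_L\le CZm^p$. Lemma 4.3, after normalizing the factors, gives

$$\|U_1\cdots U_dA\|_{L+1}\le CZm^p.\tag{4.8}$$

To estimate $Z$, let $\tilde A(y):=A(y/M)$, which is supported in a cube of side $CM$. Let $q>\max(d,2)$. By (4.4), each derivative of $\tilde A$ of order at most $k+1$ has, at each point, $q$th absolute moment at most $C_q(m/M)^{dq/2}$. By Sobolev's inequality, $Z$ is at most $C_q$ times the sum of the $L^q(\mathbb R^d)$ norms of these derivatives. Thus

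$$EZ\le C_qM^{d/q}(m/M)^{d/2}.$$

The expectation in (4.7) is a finite average. So by (4.8), the left side of (4.6) is at most

$$C_q\,m^{p+d/q}(m/M)^{d/2}=C_q\,m^{s^*+d/q}.$$

Taking $q$ large proves (4.6). □

END OF THE PROOF OF THEOREM 1.3. The first statement in b) follows by induction from Lemmas 4.2 and 4.5, since $s_L\ge p$ and $s^*$ depends continuously on $s$.

The unit ball of $C^s$ has entropy at least $c\varepsilon^{-d/s}$ in $L^2(P)$ for small $\varepsilon$. This classical bound follows by taking sums of disjoint bumps, with signs chosen as for (2.1). For each $s>s_L$, a multiple of that ball is included in $\overline{\mathscr N}_L$. This gives all the lower bounds in a).

Finally, suppose $\|g\|_L<\infty$ for all $g\in C^s$. The sets $\{g\in C^s:\|g\|_L\le K\}$ are closed, convex and symmetric. By the category theorem one of them includes the unit ball of $C^s$. Comparing entropies gives $d/s\le d/s_L$, so $s\ge s_L$. □

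PROOF OF COROLLARY 1.4. a) Apply Theorem 1.3b) with $s_{L+1}<s<s_L$.

b) Let $t>s_L$. Smoothing at scale $\delta$ approximates any $g$ in the unit ball of $C^s$ within $C\delta^s$ by a function of $C^t$ norm at most $C\delta^{s-t}$. By Theorem 1.3b), the error in question is $O(K^{-s/(t-s)})$.

Conversely, let $s<t<s_L$, and suppose the error is less than a small number $\varepsilon$. Then a $4\varepsilon$-separated subset of the Hölder ball yields a $2\varepsilon$-separated subset of $K\overline{\mathscr N}_L$ of the same size. By Theorem 1.3a), $c\varepsilon^{-d/s}\le C(K/\varepsilon)^{d/t}$. Hence $\varepsilon\ge c'K^{-s/(t-s)}$. Let $t\to s_L$ in both bounds.

c) The minimax risk is at most a constant times $\varepsilon^2+n^{-1}(1+\log D^{(\infty)}(\varepsilon,\mathscr N_L))$ for each $\varepsilon>0$ [Yang and Barron (1999)]. Over a ball of $C^s$ it is at least $cn^{-2s/(2s+d)}$ [Stone (1982)]. Apply the two parts of Theorem 1.3. □

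**5. Stability of VC hull classes.** Let $\mathscr C$ be a VC class on any set $X$. There is an integer $\nu\ge1$ such that no $\nu+1$ sets in $\mathscr C$ generate an algebra with $2^{\nu+1}$ atoms. Let $\mathscr D$ be the union of all algebras generated by at most $2\nu$ sets in $\mathscr C$. Then $\mathscr D$ is a VC class [Dudley (1978)], and any dual exponent of $\mathscr C$ is one of $\mathscr D$.

(5.1) LEMMA. *Let $\mathscr B$ be the algebra generated by $k$ sets in $\mathscr C$. Every $\mathscr B$-measurable $g$ with $|g|\le1$ belongs to $H(\mathscr D\cap\mathscr B,\,2(k+1)^{2\nu})$.*

PROOF. If $k\le2\nu$, then $g$ is a convex combination of functions $1_A-1_{X\setminus A}$ with $A\in\mathscr B\subset\mathscr D$. So the constant 2 suffices.

Let $k>2\nu$. Identify the atoms of $\mathscr B$ with a set $V\subset\{0,1\}^k$, which shatters no $\nu+1$ coordinates. Join two points of $V$ if they differ in exactly one coordinate. By Haussler, Littlestone and Warmuth (1994), this graph can be oriented so that at most $\nu$ edges leave each point.

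For a function $h$ on $V$, let $T_ih(u):=h(u')$ if an edge in direction $i$ leads from $u$ to $u'$, and $T_ih(u):=h(u)$ otherwise. Then $T_ih$ is measurable for the algebra generated by the $k-1$ sets other than the $i$th.

For the supremum norm, the operator $T:=k^{-1}\sum_iT_i$ is within $2\nu/k$ of the identity. So $g=Th$ for some $h$ with $|h|\le k/(k-2\nu)$. Thus $g$ is an average of functions of $k-1$ of the sets, each bounded by $k/(k-2\nu)$. By induction, the constant

$$2\prod_{j=2\nu+1}^k\frac j{j-2\nu}=2\binom k{2\nu}$$

suffices. □

PROOF OF THEOREM 1.8a). Let $f\in H(\mathscr D,t)$ with $t\ge1$. Then $f=EY$, where $Y$ is a random function with finitely many possible values, each of the form $\pm t1_A$, $A\in\mathscr D$. Let $Y_1,Y_2,\dots$ be independent copies of $Y$. Let $N$ be independent of them and Poisson with mean $t^2$. Then

$$e^{if}=E\prod_{l\le N}\bigl(1+iY_l/t^2\bigr).$$

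The product has modulus at most $(1+t^{-2})^{N/2}$, and is measurable for an algebra generated by at most $2\nu N$ sets in $\mathscr C$. Only finitely many sets occur in all, so the hulls involved are closed subsets of a finite-dimensional space.

By Lemma 5.1, $\cos f$ and $\sin f$ belong to $H(\mathscr D,K(t))$, where

$$K(t):=2E\bigl[(2\nu N+1)^{2\nu}(1+t^{-2})^{N/2}\bigr]\le C_\nu t^{4\nu}.$$

The last bound follows from the Cauchy–Schwarz inequality and $E(1+t^{-2})^N=e$.

Let $f_1,\dots,f_q\in H(\mathscr D,M)$. We may assume $\Phi$ has compact support, so that $\hat\Phi$ decreases faster than any power. Apply the preceding bound to $f=\sum_l\xi_lf_l$ in the Fourier inversion formula. This gives $\Phi(f_1,\dots,f_q)\in H(\mathscr D,M')$, with $M'$ depending only on $\nu$, $M$ and $\Phi$.

When the other arguments are fixed, the set of $f_1$ for which $\Phi(f_1,\dots,f_q)\in\overline H_s(\mathscr D,M')$ is closed under pointwise limits of sequences. So the conclusion extends to arguments in $\overline H_s(\mathscr D,M)$, one at a time. □

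PROOF OF THEOREM 1.7b). By Theorem 1.8a) and induction, $\mathscr F_L\subset\overline H_s(\mathscr D,M_L')$ for some $M_L'<\infty$. Theorem 1.7a), applied to $\mathscr D$ with $L=1$, gives the bound $2d/(d+1)$. □

PROOF OF THEOREM 1.8b). Fix an integer $d\ge2$ and $R>0$. Let $X:=\mathbb N^d$, and let $\mathscr C$ consist of $X$ and the sets $\{x:x_i=k\}$. This is a VC class. Take $\mathscr G$, $M$ and $\lambda$ for $\mathscr F:=H(\mathscr C,R+2d)$. We may assume the functions in $\mathscr G$ are bounded by 1.

Let $0<h\le1$ and $n:=\lfloor1/h\rfloor$. Let $Q$ be uniform on $\{1,\dots,2n\}^d$. With signs as in (4.4), define $u_i(2k)=-u_i(2k-1):=\sigma_{ik}$ for $1\le k\le n$, and $u_i:=0$ elsewhere. Let $W(x):=\prod_iu_i(x_i)$.

For $|y|\le R$, the function $f(x):=y+h\sum_iu_i(x_i)$ is in $\mathscr F$. Under $Q$ the $u_i(x_i)$ are independent symmetric signs. So

$$\int\varphi(f)W\,dQ=2^{-d}\Delta_{2h}^d\varphi(y),$$

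where $\Delta^d_{2h}$ is the $d$th central difference with step $2h$. Hence, for every choice of the signs,

$$|\Delta^d_{2h}\varphi(y)|\le2^dM\sup_{g\in\mathscr G}\Bigl|\int gW\,dQ\Bigr|.$$

For fixed $g$, the last integral is $\sum_jc_j\sigma_j$, with $n^d$ coefficients bounded by $n^{-d}$. Take an $n^{-d/2}$-net of $\mathscr G$ in $L^2(Q)$ with $O(n^{\lambda d/2})$ elements, and apply (4.4) with $q$ large. It follows that the expected supremum is $\lesssim n^{-d/2}$.

Thus $\Delta^d_{2h}\varphi(y)=O(h^t)$ for each $t<d/2$, uniformly for $|y|\le R$. By Marchaud's theorem [DeVore and Lorentz (1993), Chapters 2 and 6], $\varphi$ has continuous derivatives of all orders less than $d/2$ on $(-R,R)$. Since $d$ and $R$ were arbitrary, $\varphi$ is $C^\infty$. □

**6. Notes.** For ReLU networks with $d=2$ and $L\ge2$, the exact exponent is not found here. Section 4 gives $\alpha(\mathscr N_L)\ge2/s_L$. Lemma 3.4 and the case $a\le1$ of Theorem 1.6 give $\alpha(\mathscr N_L)\le a_L$, where $a_1=4/5$ and $a_{L+1}=4/(5-a_L)$. Both sequences increase to 1, but for $L=2$ they give only $10/11\le\alpha(\mathscr N_2)\le20/21$. I have not determined the factors $\varepsilon^{o(1)}$ in Theorem 1.3a), or what happens at $s=s_L$ in Theorem 1.3b).

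Lemma 5.1 is a quantitative version of the fact that monomials of bounded degree span all functions on a VC class [Frankl and Pach (1983)]. In dual form, low-dimensional marginals determine a law on such a class. Yang, Hanneke and Carbonell (2015) state a bound of this kind, with a polynomial factor, for marginals at random points. The sampling of a convex combination in Section 5 is Maurey's idea. Obtaining a smooth functional calculus from polynomial growth of $e^{itf}$ is a standard method for Banach algebras.
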